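\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\PCD}{\operatorname{PCD}}
\newcommand{\Pa}{\operatorname{Pa}}

\title{A short proof of correctness for learning local directed acyclic graphs from time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tsPCD-PCD algorithm of Deng, Geng and Li learns the part of a directed acyclic graph (DAG) that surrounds one variable of a multivariate time series. Their main theorem states that, under faithfulness and with correct independence tests, the algorithm finds the local edges and orients them as the global equivalence class does. In this paper, we give a short direct proof. When the algorithm stops, outside parents and $v$-structures propagate along undirected edges. It follows that any local edge left undirected can be reversed by rearranging a topological order of the true DAG. The proof uses neither the completeness of Meek's rules nor the structure theory of essential graphs, and it never compares a local run with a global one. The only theorem quoted is the Verma--Pearl criterion for Markov equivalence.
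\end{abstract}

\section{Introduction}

In a time course study of gene expression, one often wants the regulators and targets of a single gene and has no need for the whole network. Local learning algorithms start from the variable of interest and explore outward only while further exploration might orient a nearby edge. It is easy to see that the orientations they find are correct. The difficulty is to show that nothing is lost by stopping early.

\citet{Yin2008} proposed exploring by means of sets of parents, children and some descendants (PCDs). \citet{Zhou2010} extended the method to a given depth $d$, with a rule that stops the search once the undirected edges are enclosed by directed ones. \citet{Deng2013} adapted it to time series, and their Theorem~1 states that the resulting tsPCD-PCD algorithm is correct. They describe their proof as a detailed explanation of the steps of the algorithm. It appears in a supplement that we have not been able to consult. Related algorithms based on Markov blankets were justified by \citet{Wang2014} and \citet{Liu2020} and, in the presence of background knowledge, by \citet{Zheng2024}.

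The established route to such a result, as in \citet{Zheng2024}, has two stages. One shows that the local run misses no nearby orientation that Meek's rules would produce on the whole graph. One then relies on the theorem of \citet{Meek1995} that these rules are complete. That theorem has a substantial proof of its own, which goes through the rules that could have produced a given arrow and then uses the theory of chordal graphs. Time order brings in its version with background knowledge, a case studied further by \citet{Bang2023}.

In this paper, we replace both stages by one argument on the output of the algorithm. Let $K$ be a connected component of its undirected edges near the target. Since no rule applies any more, a parent outside $K$ of one node of $K$ is a parent of all of them. For the same reason, two nonadjacent parents of one node of $K$ are parents of all of them, and so cannot themselves lie in $K$. These two facts allow us to reorder $K$ within the true DAG so that any chosen node comes first. We never ask which rule produced an arrow, and we do not need to exclude arrows inside $K$ or partially directed cycles.

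The ingredients have clear precedents. Reorienting an undirected component goes back to \citet{Meek1995} and \citet{Andersson1997}. Components that may contain arrows are the buckets of \citet{Wienobst2021} and the B-components of \citet{Fang2022}. For globally completed graphs, the two facts above belong to this literature; see in particular Theorem~1 of \citet{Fang2022} for the common parents. The symmetry check on PCDs is from \citet{Tsamardinos2006}, and the ordering lemma that we reprove is classical [\citet{Dirac1961}, \citet{Tarjan1984}]. Our contribution is to obtain the two facts directly in the partly explored graph, where they make both stages unnecessary.

Section~\ref{algo} gives the model, the algorithm and the theorem, followed by examples. Section~\ref{disc} is a brief discussion. The complete proof is in the supplementary material that follows it.

\section{Local learning around a target variable}\label{algo}

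\subsection{Model and notation}

Let $\vX_t$ be a $p$-dimensional time series with lag $q$. Fix $t$, let $C$ be the set of variables at time $t$, let $B$ be the set of variables at times $t-q,\ldots,t-1$, and put $A=B\cup C$. The true DAG $\G$ has a finite node set containing $A$, which may be $A$ itself or the whole series. No edge of $\G$ points backward in time, and the parent set $\Pa[x]$ of each $x\in C$ lies in $A$.

We use faithfulness in its usual sense [\citet{Spirtes2000}]: the conditional independencies of the distribution are exactly the d-separations of $\G$. This includes the Markov condition that, given its parents, a node is independent of its other nondescendants. A \emph{separator} of $x$ and $y$ is a set of other nodes given which they are independent. A \emph{$v$-structure} is a triple $a\to b\leftarrow c$ with $a$ and $c$ distinct and nonadjacent. By the criterion of \citet{Verma1990}, two DAGs are Markov equivalent exactly when their skeletons and their $v$-structures agree.

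Let $\E$ be the class of DAGs that are Markov equivalent to $\G$ and have no edge pointing backward in time. Its partially directed graph $\G^*$ has the skeleton of $\G$, with $a\to b$ if every member of $\E$ has $a\to b$, and with $a-b$ if both directions occur. We call directed edges \emph{arrows} and undirected edges \emph{lines}. The target is $T\in C$ and the depth is $d\ge1$. Distances from $T$ are measured in the skeleton of the induced subgraph $\G[C]$.

\subsection{A review of the search for PCDs}

For $x\in C$, the set $\PCD[x]\subseteq A\setminus\{x\}$ is computed by the max--min parents and children algorithm [\citet{Tsamardinos2006}]. Its forward phase adds candidates until every remaining node is separated from $x$ by some set of candidates. Its backward phase deletes each candidate that is separated from $x$ by some set of other candidates. The separators found are recorded. With correct tests, therefore, for $y\in A\setminus\{x\}$:
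\begin{itemize}
\item[(M1)] if $y\notin\PCD[x]$, a separator of $x$ and $y$ has been recorded;
\item[(M2)] if $y\in\PCD[x]$, no subset of $\PCD[x]\setminus\{y\}$ separates $x$ and $y$.
\end{itemize}

\subsection{The tsPCD-PCD algorithm and its correctness}

The algorithm maintains a set $V\subseteq C$ of visited nodes, initially empty, and a partially directed graph $H$ on $A$, initially without edges. It uses the rules of \citet{Meek1995}, which turn a line $b-c$ into $b\to c$ when $H$ contains
\begin{itemize}
\item[(R1)] $a\to b$, with $a$ and $c$ nonadjacent;
\item[(R2)] $b\to a\to c$;
\item[(R3)] $b-a\to c$ and $b-e\to c$, with $a$ and $e$ distinct and nonadjacent; or
\item[(R4)] $b-a\to e\to c$, with $a$ and $c$ nonadjacent and $b$ and $e$ adjacent.
\end{itemize}
The proof is valid whether or not (R4) is used.

Table~\ref{tab} restates Tables 1 and 2 of \citet{Deng2013}, with their common step written once. A sequence $(v_0,\ldots,v_k)$ stands for their record with path $(v_0,\ldots,v_{k-1})$ and leaf $v_k$. We fix the reading of their pseudocode in two places. The search for $v$-structures containing a new node includes those that involve a past parent of a previously visited node. Also, when $d=1$, the loop of part~I is skipped and part~II is run. Section~\ref{examples} shows that the theorem requires both readings.

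\begin{table}[ht]
\caption{The tsPCD-PCD algorithm}\label{tab}
\medskip
\centering
\begin{tabular}{@{}lp{0.88\textwidth}@{}}
\hline
\multicolumn{2}{@{}l}{\textbf{Visiting $x\in C$} (do nothing if $x\in V$)}\\
1 & Find $\PCD[x]$ and add $x$ to $V$. Draw $y\to x$ for each $y\in\PCD[x]\cap B$. Draw $x-y$ for each $y\in V$ with $y\in\PCD[x]$ and $x\in\PCD[y]$.\\
2 & For each path $a,b,c$ of $H$ that contains $x$, with $b,c\in V$ and with $a$ and $c$ nonadjacent, orient $a\to b\leftarrow c$ if $b$ is not in the recorded separator of $a$ and $c$.\\
3 & Apply Meek's rules until none applies.\\[4pt]
\multicolumn{2}{@{}l}{\textbf{Part I}}\\
4 & Visit $T$ and set $L[0]=\{T\}$.\\
5 & For $i=1,\ldots,d-1$, visit all nodes of $\PCD[u]\cap C$ for $u\in L[i-1]$. Let $L[i]$ consist of those that lie in no earlier layer and are adjacent in $H$ to a node of $L[i-1]$.\\[4pt]
\multicolumn{2}{@{}l}{\textbf{Part II}}\\
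6 & Put $L=L[0]\cup\cdots\cup L[d-1]$. Form a queue $W$ of all pairs $(u,v)$ with $u\in L[d-1]$ and $v\in(\PCD[u]\cap C)\setminus L$.\\
7 & While $W$ is not empty, remove its head $(v_0,\ldots,v_k)$. If $v_0,\ldots,v_{k-1}$ is a path of lines in $H$, visit $v_k$. If, in addition, $v_{k-1}-v_k$ is then a line, append to $W$ all $(v_0,\ldots,v_k,v)$ with $v\in\PCD[v_k]\cap C$ and $v\notin L\cup\{v_0,\ldots,v_k\}$.\\
8 & Return $H$.\\
\hline
\end{tabular}
\end{table}

The edges \emph{within depth $d$} are those on paths of length at most $d$ from $T$ in the skeleton of $\G[C]$, that is, those with an end at distance less than $d$. The following statement contains Theorem~1 of \citet{Deng2013}.

\begin{theorem}\label{thm}
Assume that the distribution is faithful to $\G$ and that every conditional independence test is answered correctly. Then tsPCD-PCD terminates. For every $x\in C$ at distance less than $d$ from $T$ and every $y\in A$, the nodes $x$ and $y$ are joined in $H$ exactly as in $\G^*$: by no edge, by a line, or by the same arrow. In particular, the edges within depth $d$ and the edges between $T$ and earlier variables are recovered with their orientations in $\G^*$. Moreover, all adjacencies among the nodes at distance at most $d$ are recovered, and every arrow of $H$ is an arrow of $\G^*$.
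\end{theorem}

The proof is given in the supplementary material below.

\subsection{Illustrative examples}\label{examples}

Let $d=1$. Suppose that a past node $z$ is a parent of $T$, $a$ and $b$, and that the other edges into $C$ are $T\to a\to b$ and $T\to w\leftarrow e$, all at time $t$. The algorithm finds $T\to w$ by (R1), never visits $e$, and leaves the lines $T-a-b$. The three nodes of this component have the same outside parent $z$. Changing the topological order $z,T,a,b,e,w$ to $z,a,T,b,e,w$ reverses $T\to a$ and preserves the $v$-structures. So no further search could have oriented $T-a$. The proof makes this change in general.

Four more examples explain the conventions adopted above.
\begin{enumerate}
\item \emph{The equivalence class must respect time.} For a single chain $X_1\to X_2\to\cdots\to X_n$, the unrestricted class fixes no direction, whereas the algorithm draws $X_{t-1}\to X_t$. In general, every direction fixed by the unrestricted class is also fixed in $\G^*$.

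\item \emph{An edge between two nodes at distance exactly $d$ may stay undirected.} Take $d=1$ and the edges $e\to a\leftarrow f$, $a\to b$, $a\to T$, $b\to T$ and $c\to T$, all at time $t$. Once $a$, $b$ and $c$ are visited, all edges at $T$ are arrows and no further node is visited. The output has $a-b$, although $\G^*$ has $a\to b$.

\item \emph{Step 2 must use the past parents of previously visited nodes.} Take $z\to T\leftarrow x$ with $z\in B$ and $x\in C$. If the visit to $x$ considered only the past parents of $x$, as the narrowest reading of the printed pseudocode would have it, this $v$-structure would be missed and (R1) would give $T\to x$.

\item \emph{For $d=1$, part II must be run from $L=\{T\}$.} Take $e\to a\leftarrow f$ and $a\to T$, all at time $t$. If part~II is omitted, or if a pass through the loop of part~I first puts $a$ in $L$, then $e$ and $f$ are not visited and $a\to T$ is not found.
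\end{enumerate}

\section{Discussion}\label{disc}

The proof shows that the stopping rule matters in only one way: all neighbors at time $t$ of an undirected component near the target get visited. Any search order with this property is equally correct. With a single time point, the proof covers the setting of \citet{Zhou2010}. If in addition every node is visited, it proves the completeness of (R1)--(R3) for ordinary Markov equivalence classes. It does not cover arbitrary background knowledge, as \citet{Zheng2024} do, since such knowledge may prescribe an arrow inside a component.

Stationarity is not used. If $\G$ is time-invariant and $\E$ is restricted to time-invariant DAGs, the theorem still holds. Indeed, the arrows found remain valid in the smaller class. The two conclusions of Lemma~\ref{prop} hold for every time shift of $K$, and reordering one shift changes no parent set outside it. Reordering all shifts in the same way, one after another, therefore gives a time-invariant member of $\E$ with the chosen edge reversed.

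\section*{Supplementary material: proof of Theorem~\ref{thm}}

The first two lemmas check that what the algorithm draws is correct and that it searches far enough.

\begin{lemma}\label{sound}
After each visit, the following hold.
\begin{itemize}
\item[(a)] Nodes $x\in V$ and $y\in V\cup B$ are adjacent in $H$ if and only if they are adjacent in $\G$. If they are distinct and nonadjacent, a separator has been recorded.
\item[(b)] Every $v$-structure $a\to b\leftarrow c$ of $\G$ with $b,c\in V$ and $a\in V\cup B$ appears in $H$.
\item[(c)] Every arrow of $H$ belongs to every member of $\E$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Adjacent nodes have no separator, so by (M1) the set $\PCD[x]$ contains all neighbors of $x$ in $A$, including $\Pa[x]$. By (M2) and the Markov condition, it contains no nondescendant of $x$ other than the parents. Now a node of $B$ is never a descendant of $x$, and of two nodes of $V$ at least one is not a descendant of the other. So step~1 draws exactly the true adjacencies, and (M1) supplies the separators.

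(b) A separator of $a$ and $c$ blocks the path $a,b,c$. It therefore omits $b$ exactly when $a\to b\leftarrow c$ in $\G$. Step~2 examines this path when the last of its nodes in $C$ is visited.

(c) The arrows of step~1 follow the time order, and those of step~2 lie in $v$-structures of $\G$, so all members of $\E$ share them. Suppose that a rule orients $b\to c$, while some member of $\E$ has all the earlier arrows and $c\to b$. For (R2), this member has a cycle. Otherwise, being acyclic, it has the $v$-structure $a\to b\leftarrow c$ for (R1) and (R4), or $a\to b\leftarrow e$ for (R3); the required nonadjacency holds by (a). This is then a $v$-structure of $\G$, which step~2 has already oriented. But one of its edges is still a line, a contradiction.
\end{proof}

By Lemma~\ref{sound}(a), and because $\PCD[u]$ contains all neighbors of $u$ in $C$, part~I is a breadth-first search. Thus $L[i]$ is the set of nodes at distance $i$ from $T$, for $i<d$. Part~II terminates because each sequence of distinct nodes enters $W$ at most once.

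From now on, $H$ and $V$ have their final values. Fix a node of $L$, and let $K$ consist of that node and all nodes joined to it by paths of lines in $H$. Then $K\subseteq V\subseteq C$.

\begin{lemma}\label{cover}
Every $y\in C$ that is adjacent in $\G$ to some $x\in K$ is visited.
\end{lemma}

\begin{proof}
Suppose that $y\notin V$. Take a shortest path of lines $v_0,\ldots,v_k=x$ from $L$ to $x$, where $k\ge0$, and put $v_{k+1}=y$. The nodes $v_1,\ldots,v_{k+1}$ are distinct and lie outside $L$. Hence $v_0\in L[d-1]$, and $(v_0,v_1)$ is in the initial queue. A line of the final graph has been a line ever since both its ends were visited. So, for $j=1,\ldots,k+1$ in turn, step~7 removes $(v_0,\ldots,v_j)$, visits $v_j$ and, if $j\le k$, appends $(v_0,\ldots,v_{j+1})$. Thus $y\in V$, a contradiction.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{prop}
In $\G$, all nodes of $K$ have the same set $U$ of parents outside $K$, and $\G[K]$ has no $v$-structure.
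\end{lemma}

\begin{proof}
Since neither (R1) nor (R2) applies to $H$,
\begin{equation}\label{step}
a\to b-c\ \text{ in } H\quad\Longrightarrow\quad a\to c\ \text{ or }\ a-c\ \text{ in } H.
\end{equation}

Let $a\notin K$ be a parent in $\G$ of $b\in K$. By Lemma~\ref{cover}, $a\in V\cup B$. No line joins $a$ to $K$, so Lemma~\ref{sound} gives $a\to b$ in $H$. Applying (\ref{step}) along paths of lines gives $a\to c$ for every $c\in K$, in $H$ and hence in $\G$.

Now suppose that $a\to b\leftarrow e$ is a $v$-structure of $\G[K]$. It appears in $H$ by Lemma~\ref{sound}(b). Let $b-c$ be a line. By (\ref{step}), each of $a$ and $e$ is joined to $c$ by a line or by an arrow into $c$. If both edges were lines, (R3) would orient $c\to b$. If just one were a line, (R1) would orient that line. Hence $a\to c\leftarrow e$ in $H$. Repeating this along a path of lines from $b$ to $a$ gives $a\to a$, which is absurd.
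\end{proof}

A \emph{clique} is a possibly empty set of pairwise adjacent nodes. Call an ordering of the nodes of an undirected graph \emph{perfect} if the earlier neighbors of each node form a clique.

\begin{lemma}\label{order}
If a finite graph has a perfect ordering, then for every clique $Q$ it has a perfect ordering that lists the nodes of $Q$ first.
\end{lemma}

\begin{proof}
We use induction on the number of nodes, the empty graph being trivial. Let $s$ be the last node of a perfect ordering. Its neighbors form a clique $N$, and the induction hypothesis applies to the graph without $s$. If $s\notin Q$, order that graph perfectly with $Q$ first and append $s$. If $s\in Q$, then $Q$ lies in the clique $N\cup\{s\}$. Order the graph without $s$ perfectly with $N$ first, and replace this initial segment by $N\cup\{s\}$, listed with $Q$ first. The later nodes are not adjacent to $s$, so their earlier neighbors are unchanged.
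\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Lemma~\ref{cover}, applied to each node of $L$, shows that all nodes at distance at most $d$ are visited. Since $H$ has no edges at $C\setminus V$, Lemma~\ref{sound} gives all the assertions about adjacencies and shows that each arrow of $H$ is an arrow of $\G^*$. It remains to show that a line $b-c$ of $H$ with an end in $L$ is a line of $\G^*$. Say $b\to c$ in $\G$, and take $K$ to contain $b$ and $c$. We construct $\G'\in\E$ with $c\to b$.

Take a topological order of $\G$. As $\G[K]$ has no $v$-structure, its restriction to $K$ is a perfect ordering of the skeleton of $\G[K]$. By Lemma~\ref{order}, there is another perfect ordering that starts with $c$. In the topological order, move all of $K$, in this new ordering, to the position of the earliest node of $K$. Orient the skeleton of $\G$ along the resulting order. This gives a DAG $\G'$ with $c\to b$.

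In the old order, the common parents $U$ precede the earliest node of $K$, and all children of nodes of $K$ follow it. So only edges inside $K$ can change direction. Hence $\G'$ respects time, and nodes outside $K$ keep their parents. In both $\G$ and $\G'$, the parents of a node of $K$ consist of $U$ and a clique in $K$. Every node of $U$ is adjacent to every node of $K$, so in both graphs the nonadjacent pairs of these parents are exactly the nonadjacent pairs in $U$. Thus $\G$ and $\G'$ have the same skeleton and the same $v$-structures, and $\G'\in\E$.
\end{proof}

\end{document}
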